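# How Far to Trust a Warm Start: Near-Optimal Learners and a Hardness Barrier for Hierarchical Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warm-started bandit begins from a pre-trained guess, but seldom knows how far its task has drifted from that guess. The Bayesian remedy is a hyperprior on the drift. We ask whether an efficient learner can use such a prior about as well as the Bayes-optimal policy, on every instance. We study linear bandits with Gaussian noise, isotropic Gaussian drift no larger than the noise, and i.i.d. contexts from a known distribution on $M$ finite action sets. For a fixed action set, we give a polynomial-time learner whose Bayesian regret over $T$ rounds is within a polylogarithmic, dimension-free factor of optimal, up to an additive $1/T$. This holds for every finitely supported hyperprior on the drift and the reward unit. The same is true for any $M$ if the drift level is known, and in general the factor is multiplied by $M$. This last dependence cannot be made polylogarithmic. Unless NP has randomised quasi-polynomial algorithms, no polynomial-time learner comes within a factor $2^{(\log T)^{1-\zeta}}$ of optimal, for any $\zeta>0$, even with additive slack $T^{1/2-\zeta}$. Hardness holds when the only hyperparameter is whether the guess is exact, and also under a truncated gamma hyperprior.

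**Keywords:** multi-armed bandits, warm start, hierarchical priors, hardness of approximation

## 1. Introduction

Exploration is most expensive just after a bandit is deployed, and pre-training is the natural way to reduce that expense (Zhang et al., 2019). Oetomo, Perera, Borovica-Gajic and Rubinstein (2023) encode pre-training as a Gaussian prior, whose width is governed by a drift hyperparameter $\alpha$. Since $\alpha$ is hard to set, they give it a gamma hyperprior and fit it during deployment. They leave the regret of this adaptive scheme open, along with the treatment of an unknown reward unit. Behind both problems lies a more basic one: *can a practical learner exploit a warm start of uncertain quality as well as is possible at all?*

Existing guarantees use other benchmarks. Work on hints and offline data gives worst-case bounds, or bounds that depend on coverage or on a certificate of the bias (Cutkosky et al., 2022; Cheung and Lyu, 2024; Han et al., 2026; Chandak et al., 2026). Bayesian bounds for Thompson Sampling with Gaussian or mixture priors grow with the dimension and with $\sqrt T$, even where the best policy does far better (Hong et al., 2022; Zhu et al., 2026). Comparisons with the Bayes-optimal policy itself cover the reward of independent arms (Guha and Munagala, 2013) and high-dimensional limits with random arms (Singhvi et al., 2026). The knowledge gradient (Ryzhov et al., 2012) and information-directed sampling (Russo and Van Roy, 2018; Hao et al., 2022) do exploit correlation. However, we know of no multiplicative regret guarantee for them, or for any efficient learner, under hierarchical priors.

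We show that the answer turns on an interaction between drift and context. In the model of Section 2, with one pre-trained guess, the ratio to Bayes-optimal regret achievable in polynomial time is as follows.

| | One action set | $M$ action sets |
|---|---|---|
| Drift level known | polylogarithmic | polylogarithmic |
| Drift level unknown | polylogarithmic | at most $M\cdot$polylog; hard within $2^{(\log T)^{1-\zeta}}$ |

The reason is geometric. To first order, the value of learning a reward is linear in the design matrix $V$. Weak drift is instead detected through the Frobenius norm of $V$, which favours concentrating on a few directions. With one action set, a learner concentrates by repeating an arm, as Cutkosky et al. (2022) observed for the unit ball. With many action sets it must coordinate its choices across contexts, and this is a constraint satisfaction problem.

Our contributions are these:

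- A learner that attains the upper bounds in the table for arbitrary hyperpriors on bounded drift and on the reward unit (Theorem 1 and Corollary 5).
- A computable lower bound on the regret of every policy under a hierarchical posterior (Proposition 3).
- A proof that one unknown drift parameter makes Bayes-optimal regret hard to approximate, assuming that NP has no randomised quasi-polynomial algorithms (Theorem 6).

## 2. Background: Contextual Bandits and Hierarchical Priors

In round $t\in[T]$ the learner

1. observes a context $c_t\in[M]$, drawn independently with known probabilities $q_c>0$, where context $c$ offers $k$ known vectors $x(c,i)\in\mathbb R^d$ of norm at most 1;
2. pulls an arm $i_t$, with vector $x_t=x(c_t,i_t)$;
3. observes $r_t=\theta^Tx_t+\xi_t$, where the $\xi_t$ are independent standard Gaussians.

Before play, a hidden hyperparameter $h\in[J]$ is drawn from a known distribution, and then

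$$\theta\mid h\sim\mathcal N(\mu_h,s_hI),\qquad 0\le s_h\le1,\quad\|\mu_h\|\le B .$$

Here $B\ge1$, and the means $\mu_h$ lie in a subspace of dimension $p\in[J]$. The *drift level* $s$ is the $\alpha^{-1}$ of Oetomo et al. (2023, Section 5). One guess with an unknown reward unit has $p=1$, and $p$ competing guesses are also covered. Covariances $s_h\Sigma$ with $\Sigma\succ0$ reduce to this form by whitening. Our normalisation says that, given $h$, no mean reward has prior variance above the noise variance. We call the drift *known* if all $s_h$ are equal.

The Bayesian regret of a learner under a prior $\nu$ is

$$Reg(T)=\mathbb E\sum_{t=1}^T\Big(\max_i\theta^Tx(c_t,i)-\theta^Tx_t\Big).$$

Let $Opt(\nu)$ be its infimum over all learners. Regret is linear in the prior, so the posterior $\nu'$ given any data satisfies

$$\mathbb E\,Opt(\nu')\le Opt(\nu).\tag{1}$$

Let $V$ and $b$ be the sums of $x_tx_t^T$ and $r_tx_t$ over the observations that a learner retains. The posterior has weights $w_h$ and components $\mathcal N(m_h,S_h)$, where

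$$S_h=s_h(I+s_hV)^{-1},\qquad m_h=(I+s_hV)^{-1}(\mu_h+s_hb).\tag{2}$$

**Standard tools.** By Ville's inequality, a non-negative supermartingale started at $z$ ever exceeds $z/\epsilon$ with probability at most $\epsilon$. Two Gaussian densities on $\mathbb R$ satisfy $\int\sqrt{ff'}=e^{-\beta}$, where

$$\beta=\frac{(m-m')^2}{4(\sigma^2+\sigma'^2)}+\frac12\log\cosh\log\frac{\sigma}{\sigma'} .\tag{3}$$

We also use two results of Abbasi-Yadkori et al. (2011). If $z_1,\dots,z_N\in\mathbb R^{n}$ have norm at most $Z$, and $\Lambda_e=\kappa I+\sum_{j<e}z_jz_j^T$, then

$$\sum_e\min\{1,\|z_e\|^2_{\Lambda_e^{-1}}\}\le2n\log(1+NZ^2/\kappa).\tag{4}$$

If the scalars $z_t$ are predictable, $\kappa>0$ and $Z=\kappa+\sum_t z_t^2$, then with probability at least $1-\delta$,

$$\Big(\sum_tz_t\xi_t\Big)^2\le Z\log\frac{Z}{\kappa\delta^2}.\tag{5}$$

**Conventions.** The letter $C$ denotes absolute constants that may change between appearances. In Section 3 and Appendix A we put

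$$K=20JkMBT,\qquad\epsilon=K^{-C_0},\qquad\ell=\log(1/\epsilon),\qquad L=2\sqrt\ell ,$$

where $C_0$ is a large absolute constant, fixed last. A standard Gaussian exceeds $L-1$ in absolute value with probability at most $\epsilon$. We write $\mathsf{negl}$ for any quantity bounded by $(K\ell)^C\epsilon^{1/C}$, with $C$ independent of $C_0$.

## 3. Warm Starting Under a Hyperprior

Our learner buys progress at the lowest available price in regret. We show that this price never greatly exceeds the optimal regret, and that there is little progress to be bought in total.

### 3.1. The Learner

The learner keeps a set $\mathcal A$ of *live* hyperparameters. Their weights are not renormalised. A *rule* is a map $\pi:[M]\to[k]$. For a function of arms, its value at $\pi$ means its average over the contexts when $\pi$ chooses the arm.

**Cost.** Let $\Delta_h(c,i)$ be the expected regret of arm $i$ in context $c$ under $\mathcal N(m_h,S_h)$. Put

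$$\Delta=\sum_{h\in\mathcal A}w_h\Delta_h,\qquad G_h=\min_\pi\Delta_h(\pi),\qquad G=\min_\pi\Delta(\pi).$$

A rule attaining $G$ is called *greedy*.

**Uncertainty within components.** Draw a context, and draw two independent parameters from $\mathcal N(m_h,S_h)$. Let $u$ be the difference between the vectors of their optimal arms, with ties broken by least index. With $0/0=0$, define

$$\Psi_h=\mathbb E\|u\|_{S_h},\qquad Q_h(x)=\mathbb E\frac{(u^TS_hx)^2}{\|u\|_{S_h}},$$

and let $\Psi=\sum_{h\in\mathcal A}w_h\Psi_h$ and $Q=\sum_{h\in\mathcal A}w_hQ_h$. Thus $\Psi$ measures how much two Thompson samples disagree, and $Q(x)$ how quickly pulling $x$ reduces the disagreement. Note that $\Psi_h\le2$ and $Q_h(x)\le\Psi_h\,x^TS_hx$.

**Uncertainty between components.** Let $s^-$ and $s^+$ be the smallest and largest live drift levels. Put

$$a(x)=\max_{h,h'\in\mathcal A}\big((m_h-m_{h'})^Tx\big)^2,\qquad v(x)=\max_{h\in\mathcal A}x^TS_hx,\qquad\omega=1-\frac{s^-}{s^+},$$

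with $\omega=0$ if $s^+=0$. The *progress rate* of an arm and the *price of progress* are

$$\gamma(x)=\min\Big\{1,\;a(x)+\omega^2v(x)+\frac{Q(x)}{\Psi+\epsilon}\Big\},\qquad\lambda=\min_\pi\frac{\Delta(\pi)}{\gamma(\pi)+1/T}.\tag{6}$$

Minimising a ratio of regret to information follows Russo and Van Roy (2018), and potentials built on pairs of hypotheses go back to Golovin et al. (2010).

---

**Algorithm 1** Priced Warm Start

Input: the prior, the contexts, $T$. Initialise $V\leftarrow0$, $b\leftarrow0$, $\mathcal A\leftarrow[J]$.

**While** fewer than $T$ rounds have been played:

1. Permanently remove from $\mathcal A$ every $h$ with $w_h<\epsilon$. If none remains, play arbitrarily to the end.
2. **If** the drift is known, make a *step*: play one round with a rule attaining $\lambda$, and retain the reward.
3. **Otherwise**, find $(c,i)$ minimising $\rho=\dfrac{\Delta(c,i)+G/q_c}{\gamma(x)}$, where $x=x(c,i)$, and $\rho=\infty$ if $\gamma(x)=0$.
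   - If $\rho\ge TG$, *commit*: play the greedy rule to the end.
   - If $\rho<TG$, play a *block*: pull arm $i$ at the next $n=\lceil1/(a(x)+v(x))\rceil$ arrivals of context $c$. Use the current greedy rule in other contexts. Retain only the $n$ rewards from context $c$.
4. Update the posterior with the retained rewards.

---

**Theorem 1** (Near-Optimal Warm Start)**.** *In the model of Section 2, let $\chi=1$ if the drift is known and $\chi=M$ otherwise. Algorithm 1 satisfies*

$$Reg(T)\le C\chi\,p\,\log^{12}(20JkMBT)\;Opt(\nu)+1/T .$$

*The bound is retained by an implementation using $\mathrm{poly}(d,J,k,M,B,T)$ real operations and Gaussian draws.*

Steps, blocks and commitments are called *moves*. For the analysis, the last block is completed even if it overruns the horizon. A block has $\gamma(x)>1/T$, since $G/\gamma(x)\le\rho<TG$. Also $\gamma\le2(a+v)$, so $n\le2T$. Hence at most $3T$ rewards are retained. We use only the bound $5T$, to leave room for sampling error. Setting $n=1$ for steps, every step or block satisfies

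$$n\,v(x)\le2,\qquad n\,\gamma(x)\le3.\tag{7}$$

Call a state *tame* if $\|b\|\le K\ell$. By (2), all the $\Delta_h$ are then at most $(K\ell)^C$.

### 3.2. A Regret Lower Bound

We need three inequalities for a single component. They are proved in Appendix A.

**Lemma 2.** *Let $\theta\sim\mathcal N(m_h,S_h)$. Let $\pi$ be a random rule, possibly dependent on $\theta$, with expected regret $R$ on a fresh context.*

*(a) $\Psi_h\le CL\,G_h+\mathsf{negl}$.*

*(b) $\mathbb E\Delta_h(\pi)\le C\ell(G_h+R)+\mathsf{negl}$.*

*(c) Let $\mathcal H$ be the record of at most $T$ adaptive pulls $x_1,x_2,\dots$, and let $\mathcal E$ be an event determined by $\mathcal H$. If $\pi$ is determined by $\mathcal H$ on $\mathcal E$, then*

$$\mathbb P(\mathcal E)\,G_h\le C\ell\Big(R+L\sqrt{\Psi_h\,\mathbb E\textstyle\sum_jQ_h(x_j)}\Big)+\mathsf{negl}.$$

**Proposition 3.** *At every tame state, with posterior $\nu'$, we have $\lambda\le C\ell^6\,Opt(\nu')+\mathsf{negl}$.*

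*Proof.* Freeze all the quantities of Section 3.1 at this state, and run any learner for $T$ rounds. Write $\mathbb P_h$ for the law under component $h$, and $R_{h,t}$ for the expected regret in round $t$ under that law. Sums over $h$ range over $\mathcal A$. Put $R_t=\sum_hw_hR_{h,t}$, so that $\sum_tR_t$ is at most the learner's regret under $\nu'$.

Let $\gamma_0=1/(C_1\ell^4)$ for a large constant $C_1$. Let $\tau\le T$ be the first round with $\sum_{t\le\tau}(\gamma(x_t)+1/T)>\gamma_0$. The *stopped record* contains the learner's random seed, the contexts and arms up to round $\tau$, and the rewards strictly before round $\tau$.

*The live components look alike.* We claim that for $h,h'\in\mathcal A$ and any function $Y$ of the stopped record with $0\le Y\le(K\ell)^C$,

$$\mathbb E_{h'}Y\le3\,\mathbb E_hY+\mathsf{negl}.\tag{8}$$

Couple the parameters as $\theta_h=m_h+S_h^{1/2}Z$, with one standard Gaussian vector $Z$. The matrices $S_h$ commute. By (2), the smaller of two corresponding eigenvalues is at least $1-\omega$ times the larger. Hence $\|(S_h^{1/2}-S_{h'}^{1/2})x\|^2\le\omega^2v(x)$. Except with probability $kM\epsilon$, every arm therefore satisfies

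$$\big((\theta_{h'}-\theta_h)^Tx\big)^2\le2a(x)+2L^2\omega^2v(x).$$

Fix such a $Z$ and put $z_t=(\theta_{h'}-\theta_h)^Tx_t$. Arms pulled before $\tau$ have $\gamma<1$, so $\sum_{t<\tau}z_t^2\le2L^2\gamma_0\le L^{-2}$. Under $\theta_{h'}$, the log-likelihood ratio of the stopped record is $\sum_{t<\tau}(z_t\xi_t+z_t^2/2)$. Its martingale part exceeds 1 with probability at most $e^{-L^2/2}$, and otherwise the likelihood ratio is below 3. Averaging over $Z$ gives (8).

*Little is learnt within components.* Let $n$ be the least integer with $\mathbb P_{h'}(\tau\le n)\ge1/2$ for some live $h'$, and fix this $h'$. For $t\le n$ and all live $h$, we have $\mathbb P_h(\tau\ge t)\ge1/2$. By (8) and the definition of $\tau$,

$$\sum_hw_h\mathbb E_h\sum_{j<\tau}Q_h(x_j)\le3\,\mathbb E_{h'}\sum_{j<\tau}Q(x_j)+\mathsf{negl}\le3\gamma_0\Psi+\mathsf{negl}.$$

Apply Lemma 2(c) to the rule used in round $t$, the event $\{\tau\ge t\}$, and the stopped record before round $t$. Sum with weights $w_h$ and use Cauchy–Schwarz. With $\bar G=\sum_hw_hG_h$, this gives

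$$\bar G/2\le C\ell\big(R_t+L\sqrt{\gamma_0}\,\Psi\big)+\mathsf{negl}.$$

By Lemma 2(a), the term containing $\Psi$ is at most $C\ell^2\sqrt{\gamma_0}\,\bar G+\mathsf{negl}$. For large $C_1$ it can be absorbed on the left, so

$$\bar G\le C\ell R_t+\mathsf{negl}\qquad(t\le n).\tag{9}$$

*Progress must be paid for.* By (8), Lemma 2(b) and (9), for $t\le n$,

$$\mathbb E_{h'}\big[\mathbb 1(\tau\ge t)\Delta(c_t,i_t)\big]\le C\ell(\bar G+R_t)+\mathsf{negl}\le C\ell^2R_t+\mathsf{negl}.$$

Given the past and the seed, the learner plays a rule, and the event $\{\tau\ge t\}$ is known. By (6), the left side is therefore at least $\lambda\,\mathbb E_{h'}[\mathbb 1(\tau\ge t)(\gamma(x_t)+1/T)]$. Summing over $t\le n$ yields

$$\lambda\gamma_0/2\le C\ell^2\sum_tR_t+\mathsf{negl}.\qquad\square$$

### 3.3. A Bound on Total Progress

Index the moves by $e$, and give this subscript to quantities computed just before move $e$. The *progress* $g_e$ is $\gamma_e(\pi_e)+1/T$ for a step with rule $\pi_e$. It is $n_e\gamma_e(x_e)$ for a block, and 1 for a commitment. In each case $g_e\le3$, and $g_e$ is known before the move.

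**Proposition 4.** *With probability $1-\mathsf{negl}$, all states are tame and $\sum_eg_e\le Cp\ell^6$.*

*Proof.* With probability $1-\mathsf{negl}$, all retained rewards have absolute value at most $B+2L$, which gives tameness. Also $\|V_e\|\le K$ always.

For steps, $\exp\sum_e(\gamma_e(\pi_e)/2-\gamma_e(x_e))$ is a supermartingale, because $e^{-z}\le1-z/2$ on $[0,1]$. By Ville's inequality it thus suffices, for steps and blocks alike, to bound the sum of

$$n_e\gamma_e(x_e)\le\frac{n_eQ_e(x_e)}{\Psi_e+\epsilon}+\min\{3,n_ea_e(x_e)\}+2\omega_e^2 .\tag{10}$$

This inequality follows from (7). The move amounts to one unit-noise observation of $\theta^Ty_e$, where $y_e=\sqrt{n_e}\,x_e$. Conditional expectations below are taken given the past and $y_e$.

*First term.* For i.i.d. vectors $X,X'$ and a Euclidean seminorm, $\mathbb E\|X-X'\|$ is concave in the law of $X$. Indeed, on the line it equals $2\int F(1-F)$, and the seminorm is a multiple of an average of absolute projections.

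Under component $h$, the posterior law of the optimal arm is a martingale. Meanwhile the move reduces each $\|u\|_{S_h}$ by at least

$$\frac{(u^TS_hy_e)^2}{2\|u\|_{S_h}(1+y_e^TS_hy_e)} .$$

Removing components only reduces $\Psi$. So Jensen's inequality and (7) show that $\Psi_{e+1}$ has conditional mean at most $\Psi_e-n_eQ_e(x_e)/6$. Therefore

$$(\Psi_e+\epsilon)\exp\Big(\frac16\sum_{j<e}\frac{n_jQ_j(x_j)}{\Psi_j+\epsilon}\Big)$$

is a supermartingale starting below 3. Except with probability $\epsilon$, the first terms of (10) sum to at most $C\ell$.

*Live components have made similar predictions.* Under $h$, observation $e$ has predictive mean $F_e(h)=m_{h,e}^Ty_e$ and variance $\sigma_{h,e}^2=1+y_e^TS_{h,e}y_e$. The variance is at most 3 while $h$ is live.

For a pair $h,h'$, let $\beta_e$ be given by (3) for their predictive laws. By Bayes' rule, $\sqrt{w_{h,e}w_{h',e}}\exp\sum_{j<e}\beta_j$ is a martingale. Except with probability $J^2\epsilon$, all these martingales stay below $1/\epsilon$. Every pair that is live at move $e$ then has $\sum_{j<e}\beta_j\le2\ell$, and so

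$$\sum_{j<e}\big(F_j(h)-F_j(h')\big)^2\le C\ell,\qquad\sum_{j<e}\log^2\frac{\sigma_{h,j}^2}{\sigma_{h',j}^2}\le C\ell.\tag{11}$$

*Second term.* We show that the functions $F_e$ nearly lie in a fixed space of small dimension. We then argue as for the eluder dimension (Russo and Van Roy, 2013).

Cover $[0,1]$ by $[0,1/K]$ and at most $C\ell$ intervals $(2^j/K,2^{j+1}/K]$. On an interval with right endpoint $\bar s$ and length $l$,

$$(I+sV)^{-1}=\sum_{j\ge0}\Big(\frac{\bar s-s}{l}\Big)^j\big(lV(I+\bar sV)^{-1}\big)^j(I+\bar sV)^{-1}.$$

The matrix raised to the power $j$ has norm at most $1/2$ when $\|V\|\le K$. Insert this series in (2) and keep $C\ell$ terms.

Let $\phi(h)$ list all products of an interval indicator, a retained power of $(\bar s-s_h)/l$, and one of the $p+1$ coordinates of $(\mu_h,s_h)$. Its dimension is at most $Cp\ell^2$. At tame states there are vectors $z_e$ with

$$|F_e(h)-\phi(h)^Tz_e|\le1/K\quad\text{for all }h,$$

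and both $\|\phi(h)\|$ and $\|z_e\|$ are at most $Z=(K\ell)^C$.

Put $\Lambda_e=Z^{-2}I+\sum_{j<e}z_jz_j^T$. By (11), live pairs satisfy $\|\phi(h)-\phi(h')\|_{\Lambda_e}^2\le C\ell$. Hence

$$n_ea_e(x_e)\le C\ell\|z_e\|^2_{\Lambda_e^{-1}}+8/K^2 .$$

By (4), the second terms of (10) sum to at most $Cp\ell^4$.

*Third term.* It vanishes when the drift is known, so consider blocks. Call a block *strong* if $n_ev_e(x_e)\ge1/2$. Any other block has $n_ea_e(x_e)\ge1/2$, so there are at most $A=Cp\ell^4$ others. A strong block has $s_e^+\ge1/(2K)$, which places $s^+_e$ in one of $C\ell$ dyadic intervals.

Take $E\ge2A$. Among the first $E$ blocks, at least $1+E/(C\ell)$ strong blocks share such an interval. Let $e$ be the last of them, and let $h,h'$ attain $s_e^+,s_e^-$. For each earlier one $j$ we have $s_h\ge s_j^+/2$, and so $y_j^TS_{h,j}y_j\ge1/4$. By the determinant lemma,

$$\log\det(I+s_hV_e)=\sum_{j<e}\log\sigma_{h,j}^2\ge\frac E{C\ell}.$$

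Let $\kappa_i\le K$ be the eigenvalues of $s_hV_e$. By (11) and Cauchy–Schwarz,

$$\sqrt{C\ell E}\ge\sum_i\log\frac{1+\kappa_i}{1+(1-\omega_e)\kappa_i}\ge\omega_e\sum_i\frac{\kappa_i}{1+\kappa_i}\ge\frac{\omega_e}{C\ell}\sum_i\log(1+\kappa_i)\ge\frac{\omega_eE}{C\ell^2}.$$

The sequence $\omega_e$ is non-increasing, so $\omega_E^2\le C\ell^5/E$. Summing over at most $T$ blocks gives $\sum_e\omega_e^2\le2A+C\ell^6$. □

This last step is the reason for playing blocks. They force the drift estimate to sharpen at the rate at which data are retained.

### 3.4. The Regret Bound

*Proof of Theorem 1.* We first claim that the conditional expected regret of move $e$, counted on the event that the true $h$ is live, is at most

$$4\chi\lambda_eg_e.\tag{12}$$

For a step this follows from (6). A commitment costs at most $TG$. By Wald's identity, a block costs at most $n(\Delta(c,i)+G/q_c)=\rho g_e$. It remains to check that $\min\{\rho,TG\}\le4M\lambda$.

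Let $\pi$ attain $\lambda$. If $\gamma(\pi)\le1/T$, then $TG\le2\lambda$. Otherwise

$$\rho\le\min_c\frac{q_c\Delta(c,\pi(c))+G}{q_c\gamma(x(c,\pi(c)))}\le\frac{\Delta(\pi)+MG}{\gamma(\pi)}\le2(M+1)\lambda .$$

Let $A'=Cp\ell^6$ be the bound of Proposition 4. For $z\ge0$, let $e(z)$ be the move during which cumulative progress passes $z$, if there is one. It is a stopping time, because $g_e$ is known before the move. By (12), Proposition 3 and (1), the tame moves that begin with cumulative progress at most $A'$ contribute at most

$$4\chi\int_0^{A'+3}\mathbb E\big[\lambda_{e(z)}\mathbb 1(e(z)\text{ exists and is tame})\big]\,dz\le C\chi p\ell^{12}\,Opt(\nu)+\mathsf{negl}.$$

All other regret occurs when the event of Proposition 4 fails or the true $h$ is removed. The latter has probability at most $J\epsilon$, since each $h$ has weight below $\epsilon$ when removed. The largest one-round regret has second moment at most $8(B^2+kM)$. By Cauchy–Schwarz this remainder is $\mathsf{negl}$. Choosing $C_0$ large makes the total $\mathsf{negl}$ term at most $1/T$.

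*Implementation.* The price $\lambda$ is the root of the increasing piecewise linear function

$$z\mapsto z/T+\sum_cq_c\max_i\big(z\gamma(x(c,i))-\Delta(c,i)\big),$$

and the maximisers at the root give the rule. Only the expected maxima and the optimal-arm probabilities lack closed forms. With $\mathrm{poly}(K/\epsilon)$ samples, we obtain estimates with $\Delta\le\hat\Delta\le\Delta+\epsilon$ and $|\hat\gamma-\gamma|\le\epsilon$ at all moves, except with probability $\epsilon$. Replacing failed estimates by exact values changes the regret by $\mathsf{negl}$.

The estimated price is at most $2\lambda+2T\epsilon$. A chosen block has $\hat\gamma>1/T$, so $\hat\gamma\le2\gamma$ and $n\le4T$. Thus (12) holds with a larger constant and a $\mathsf{negl}$ error, while (7) and Proposition 4 are unchanged. □

### 3.5. Extension to Unknown Horizons and Continuous Hyperpriors

**Corollary 5.** *(a) In the model of Section 2, one learner satisfies the bound of Theorem 1 at all horizons simultaneously, with exponent 13 and additive term 2.*

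*(b) Let $p$ be constant. Consider any hyperprior on $(\mu,s)$ with $\mu$ in a $p$-dimensional subspace, $\|\mu\|\le B$ and $s\in[0,1]$, whose grid-cell masses are efficiently computable. A polynomial-time learner has regret at most $O(\chi\log^{12}(2kMBT))\,Opt(\nu)+2/T$.*

*Proof.* For (a), restart Algorithm 1 with horizons $1,2,4,\dots$ and use that $Opt$ increases with the horizon.

For (b), round the coordinates of $(\mu,\sqrt s)$ towards zero, with error at most $\delta$. Couple the two priors through $\theta=\mu+\sqrt sZ$. Every mean reward moves by at most $\delta(1+\max_x|Z^Tx|)$. By Pinsker's inequality, the regret of every learner changes by at most $(2kMBT)^C\delta$. Apply Theorem 1 with a sufficiently small inverse polynomial $\delta$. □

Part (b) includes every gamma hyperprior on $\alpha=1/s$, conditioned on $\alpha\ge1$.

## 4. Hardness of Adapting the Drift Hyperparameter

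We now show that the factor $M$ in Theorem 1 cannot be replaced by a polylogarithm. Learners in this section are randomised Turing machines that read rewards to polynomial precision.

**Theorem 6** (Hardness of Unknown Drift)**.** *Fix $\zeta\in(0,1/2)$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,N})$. No learner running in time $\mathrm{poly}(T)$ guarantees*

$$Reg(T)\le2^{(\log T)^{1-\zeta}}\,Opt(\nu)+T^{1/2-\zeta}$$

*on all instances with $d,k,M,B\le T$, uniform contexts and one known prior mean. This remains so if the hyperprior is restricted to either of two families:*

1. *$s=1$ with a given probability, and $s=0$ otherwise;*
2. *$\alpha=1/s$ is gamma distributed with shape $1/4$ and a given rate, conditioned on $\alpha\ge1$.*

For every small $w>0$, each family has a member with

$$\mathbb P(s\ge1/2)\ge w,\qquad\mathbb E\,s^{1/3}\le Cw.\tag{13}$$

For the second family take rate $Cw^4$. Its normalising constant is then of order $1/w$, and $\int_1^\infty\alpha^{-3/4-1/3}d\alpha$ is finite. We use no property other than (13).

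### 4.1. Projection Games

A *projection game* consists of a simple biregular bipartite graph with sides $U,W$ and left degree $D$, label sets $\mathcal L,\mathcal L'$, and a map $\varphi_{uv}:\mathcal L\to\mathcal L'$ for each edge. A labelling of the vertices satisfies edge $uv$ if $\varphi_{uv}$ sends the label of $u$ to that of $v$. The value $\mathrm{val}$ is the largest fraction of edges that can be satisfied.

We use the following result (Arora et al., 1998; Raz, 1998; Feige, 1998). For every $r$, a 3SAT formula of size $N$ can be converted in time $N^{O(r)}$ into such a game. The game has value 1 if the formula is satisfiable, and value at most $2^{-r/C}$ otherwise.

Foster et al. (2015) reduce these games to sparse regression. Our reduction instead realises the collision value of Dinur and Steurer (2014) as the power of a test for drift.

### 4.2. The Reduction

Fix an integer $P\ge8$ and an integer gap parameter $g$. Take disjoint copies of the game so that $n=|W|\ge g^4$. Let $M$ be the least multiple of $|U|$ that is at least $g^{26}n+|\mathcal L|+n|\mathcal L'|$. Set

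$$T=gM^P,\qquad\delta^2=\frac{g^8\sqrt n}{T},\qquad\eta=g^2\delta,\qquad w=M^{-3},\qquad\kappa=wT\eta .$$

Then $\eta\le1$ and $\max\{M,T^{1/2-3/P}\}\le\kappa\le T/2$. Rounding $\delta/\sqrt D$, $\eta$ and $\kappa$ to nearby rationals affects only constants.

Take orthonormal vectors $e_0$, $e_c$ for $c\in[M]$, and $e_{v,j}$ for $(v,j)\in W\times\mathcal L'$. The prior mean is $\mu=-2\kappa e_0$, and the hyperprior satisfies (13). Assign to each context $c$ a vertex $u_c\in U$, using all vertices equally often. Draw independent random signs $\sigma_{cv}$ once, as part of the instance. Context $c$ offers three kinds of arm:

- *label arms* $\;x_{c,i}=\dfrac{\delta}{\sqrt D}\displaystyle\sum_{v\sim u_c}\sigma_{cv}\,e_{v,\varphi_{u_cv}(i)}\;$ for $i\in\mathcal L$;
- *decision arms* $\;\pm\eta e_c$;
- *probes* $\;(e_0\pm e_c)/2$.

Probes have prior mean $-\kappa$, and all other arms have prior mean zero. If there is drift, it is worth paying for probes to learn which decision arms are good. But drift is unlikely, so a learner should first detect it with the label arms. It can do so in time if its chosen labels agree, and it cannot if no choice of labels agrees often.

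**Proposition 7.** *Suppose that $g/\log T$ exceeds a sufficiently large absolute constant. With probability at least $0.99$ over the signs:*

*(a) if $\mathrm{val}=1$, then $Opt(\nu)\le C\kappa/g$;*

*(b) if $\mathrm{val}\le g^{-18}$, then $Opt(\nu)\ge\kappa/20$.*

The proof is in Appendix B.

*Proof of Theorem 6.* Choose $P\ge8$ with $P>3/\zeta$, a constant $a>1/\zeta$, and $r=\lceil\log^aN\rceil$. We may take $g=2^{\Theta(r)}$, while $\log T=O(r^{1+1/a})$. For large $N$, Proposition 7 applies, and a learner with the stated guarantee has regret at most $\kappa/40$ when the formula is satisfiable. When it is not, every learner has regret at least $\kappa/20$.

Realised regret has variance $\mathrm{poly}(T)$, so $\mathrm{poly}(T)$ simulations of the learner distinguish the two cases. Since $T=2^{\mathrm{polylog}\,N}$, this contradicts the assumption. □

**Remark 1.** Suppose that the games above are NP-hard with inverse polynomial soundness, which is a biregular form of the conjecture of Moshkovitz (2015). The same reduction then excludes a factor $T^{\Omega(1)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

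## 5. Conclusions and Future Work

In the bounded Gaussian model of Section 2, a warm start of uncertain quality can be used near-optimally and efficiently if the action set is fixed. The same holds with many contexts if only the reward unit is uncertain. Unknown drift combined with many contexts makes the problem intractable, under a standard complexity assumption. The obstacle applies to every efficient way of tuning $\alpha$, including empirical Bayes.

Our guarantees are Bayesian, and they do not settle the frequentist regret of the particular tuning scheme of Oetomo et al. (2023). The exponents are not optimised, and we have not evaluated Algorithm 1 empirically.

**Dependence on the Number of Contexts.** The best efficient ratio lies between $2^{(\log M)^{1-\zeta}}$ and $M$, up to logarithms. Its exact order remains open.

**Richer Priors.** Theorem 1 does not cover covariances $\Sigma_\mu+sI$ with unknown $s$, unbounded drift, or unknown context distributions.

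## A. Full Proof of the Gaussian Inequalities

The argument for the first lemma is that of Nazarov (2003) and Chernozhukov et al. (2015). The second is related to an inequality of Ding et al. (2015) for centred Gaussian maxima.

**Lemma 8.** *Let $f_1,\dots,f_k$ be jointly Gaussian with standard deviations $\sigma_i$. For $r\in\mathbb R$ and $\sigma_i>0$, put $z_i=(r-\mathbb Ef_i)/\sigma_i$. Then*

$$\mathbb P\Big(\max_i\big(f_i+\tfrac{\sigma_i}{L+1}\big)>r\Big)\le e\,\mathbb P\big(\max_if_i>r\big)+\sum_{i:z_i>L}\mathbb P\big(\mathcal N(0,1)>z_i-1\big).$$

*Proof.* If some constant $f_i$ exceeds $r$, the claim is trivial. Otherwise discard the constant variables. Discard also those with $z_i>L$, which the last sum covers.

For the rest put $y_i=(f_i-r)/\sigma_i$, and let $I$ be the least index maximising $y_i$. Fix $i$, and condition on the residuals from regressing all the $y_j$ on $y_i$. The regression coefficients are at most 1, so $\{I=i\}$ is an upper half-line in $y_i$, possibly empty or full.

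On $(-\infty,0]$ the hazard rate of $y_i$ is at most $L+1$. Hence

$$\mathbb P\big(I=i,\;y_i>-\tfrac1{L+1}\big)\le e\,\mathbb P(I=i,\;y_i>0).$$

Now sum over $i$. □

**Lemma 9.** *If $f_1,\dots,f_k$ are jointly Gaussian and $F=\max_if_i$, then $\mathbb EF-\max_i\mathbb Ef_i\le C\ell\,\mathbb E|F|$.*

*Proof.* Take any $r>4\mathbb E|F|$. By Lemma 8 and Markov's inequality, with probability at least $1-e/4-2k\epsilon>0$ we have $F\ge-r$ and, for all $i$,

$$f_i+\frac{\sigma_i}{L+1}\le r,\qquad f_i\le\mathbb Ef_i+L\sigma_i .$$

At such an outcome, the maximising index has $\sigma_i\le2r(L+1)$. Thus $\mathbb Ef_i\ge-r-2rL(L+1)$. Combine this with $\mathbb EF\le\mathbb E|F|$. □

*Proof of Lemma 2.* We fix a context and average over contexts at the end. Drop the subscript $h$, and let $G$ and $R$ refer to this context. Write $x(i)$ for its arms, $u_{ij}=x(i)-x(j)$, and $P_i$ for the probability that arm $i$ is optimal.

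*Parts (a) and (b).* Let arm $i_0$ have the largest mean. Put $f_i=\theta^Tu_{ii_0}$, with mean $-b_i$ and standard deviation $\sigma_i\le2$. Then $G=\mathbb E\max_if_i$, and arm $i$ has expected regret $G+b_i$. Integrating Lemma 8 over $r>0$ gives

$$\mathbb E\max_i\Big(f_i+\frac{\sigma_i}{L+1}\Big)\le eG+\mathsf{negl}.$$

A random arm $I$ with regret $R$ has $\mathbb Ef_I=G-R$. Therefore

$$\mathbb E\sigma_I\le(L+1)(2G+R)+\mathsf{negl}.$$

Taking $I$ to be the optimal arm and using the triangle inequality proves (a). For (b),

$$G+\mathbb Eb_I=R+\mathbb E(f_I+b_I)\le R+L\,\mathbb E\sigma_I+\mathsf{negl}.$$

*Part (c).* Let $\mathcal N(m',S')$ be the posterior given $\mathcal H$. Given $\mathcal H$ and $\theta$, draw $Z\sim\mathcal N(0,S-S')$ and put

$$\tilde\theta=\theta-(m'-m)+Z.$$

Given $\mathcal H$, this vector has law $\mathcal N(m,S)$. It is therefore independent of $\mathcal H$, as is its optimal arm $\tilde I$. Put

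$$D_{ij}=\mathbb E\|u_{ij}\|^2_{S-S'}=\mathbb E\big(u_{ij}^T(m'-m)\big)^2,\qquad F_j(\theta)=\max_i\theta^Tu_{ij}.$$

The variables $F_j(\tilde\theta)$ and $F_j(\theta)$ have the same mean, so

$$\mathbb E|F_j(\tilde\theta)-F_j(\theta)|=2\,\mathbb E\big(F_j(\tilde\theta)-F_j(\theta)\big)^+\le2\,\mathbb E\big|(\tilde\theta-\theta)^Tu_{\tilde Ij}\big|\le CL\sum_iP_i\sqrt{D_{ij}}+\mathsf{negl}.$$

In the last step, the term in $m'-m$ is bounded by independence. For the term in $Z$, we use $|Z^Tu_{ij}|\le L\|u_{ij}\|_{S-S'}$ up to an excess of $\mathsf{negl}$ mean, and then independence again.

Condition on a record $\mathcal H$ in $\mathcal E$, and let $I$ be the arm chosen by $\pi$. The variable $F_j(\tilde\theta)-\theta^Tu_{Ij}$ is then a maximum of $k$ jointly Gaussian variables. Its mean exceeds the largest of their means by exactly $G$. It also equals $F_j(\tilde\theta)-F_j(\theta)$ plus the regret of arm $I$. Apply Lemma 9, integrate over $\mathcal E$, and average over $j$ with weights $P_j$:

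$$\mathbb P(\mathcal E)\,G\le C\ell\Big(R+L\sum_{i,j}P_iP_j\sqrt{D_{ij}}\Big)+\mathsf{negl}.$$

Finally, $S-S'\preceq\sum_tSx_tx_t^TS$, so $D_{ij}\le\mathbb E\sum_t(u_{ij}^TSx_t)^2$. Average over contexts and apply Cauchy–Schwarz with weights $\|u_{ij}\|_S$. This bounds the last sum by $\sqrt{\Psi_h\,\mathbb E\sum_tQ_h(x_t)}$. □

## B. Full Proof of the Hardness Gap

We prove Proposition 7. In this appendix $\ell=\log T$, $\theta_c=\theta^Te_c$, and $\mathbb P_s$ is the law at drift level $s$.

**The design matrix.** For $c\ne c'$, the inner product $x_{c,i}^Tx_{c',i'}$ is $\delta^2/D$ times a sum of independent signs, one for each shared coordinate. By Hoeffding's inequality and a union bound, with probability at least $0.99$ all such pairs satisfy

$$(x_{c,i}^Tx_{c',i'})^2\le\frac{8\ell\delta^4}{D^2}\cdot\#\{\text{shared coordinates}\}.$$

Fix such signs. Consider any sequence of pulls in which each context occurs at most $\bar N$ times. Let $V_{\rm lab}$ be the design matrix of its label arms. Let $N_{v,j}$ count the pulled label arms that use coordinate $(v,j)$.

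Biregularity gives $\sum_jN_{v,j}\le\bar NMD/n$. Labelling each $v$ by its most frequent $j$ shows that $\sum_v\max_jN_{v,j}\le\bar NMD\cdot\mathrm{val}$. Treating pairs from the same context separately, we obtain

$$\|V_{\rm lab}\|_F^2\le\delta^4M\bar N^2+\frac{8\ell\delta^4}{D^2}\sum_{v,j}N_{v,j}^2\le(M\bar N)^2\delta^4\Big(\frac1M+\frac{8\ell\,\mathrm{val}}n\Big).\tag{14}$$

Decision arms use other coordinates, and add at most $M\bar N^2\eta^4$ to the squared norm.

**Part (a): the test.** For the first $T_0=T/g$ rounds, play the label arms of a perfect labelling. Put $s_1=g^{-6}$. These arms lie in an $n$-dimensional space, so $s_1V$ has rank at most $n$. Its trace is $g\sqrt n$.

Except with probability $M^{-2}$, each context occurs at most $2T_0/M$ times. In that case (14) gives $\|s_1V\|_F^2\le Cg^2\ell\le g\sqrt n/2$. The eigenvalues of $s_1V$ that are at most 1 then sum to at least $g\sqrt n/2$, and so their squares sum to at least $g^2/4$.

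Raise an *alarm* if the likelihood of $s=s_1$ exceeds that of $s=0$. Given the contexts, the rewards are centred Gaussian. Applying (3) in their eigenbasis, the two error probabilities sum to at most $e^{-g^2/C}\le M^{-2}$. The test thresholds a non-negatively weighted sum of squared coordinates, so its power increases with $s$. Therefore

$$\mathbb P_0(\text{alarm})\le2M^{-2},\qquad\mathbb P_s(\text{no alarm})\le2M^{-2}\quad(s\ge s_1).$$

On these rounds $\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le sT_0\delta^2/2\le sM$. By Pinsker's inequality and (13), the overall probability of an alarm is at most $2M^{-2}+Cw\sqrt M\le CM^{-2}$.

**Part (a): the regret.** Without an alarm, play $+\eta e_c$ from then on. After an alarm, use the next $2g^6$ arrivals of each context to pull each of its probes $g^6$ times. The difference of the two averages estimates $\theta_c$, with an independent error $Z_c\sim\mathcal N(0,2g^{-6})$. Afterwards, play the decision arm with the estimated sign.

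The best reward exceeds $\eta|\theta_{c_t}|$ only through label arms or probes. Over all rounds, label arms contribute at most $CT\delta\sqrt\ell\,\mathbb E\sqrt s\le C\kappa/g$ in expectation. Probes contribute at most 1, since $\kappa\ge M$. The remaining regret is the shortfall from $\eta|\theta_{c_t}|$. By (13), it is bounded as follows.

- The test rounds cost at most $T_0\eta\,\mathbb E\sqrt s\le C\kappa/g$.
- Given $s$, the test is independent of the $\theta_c$. So later rounds without an alarm cost at most $CT\eta\,\mathbb E[\sqrt s\,\mathbb P_s(\text{no alarm})]\le CT\eta w(s_1^{1/6}+M^{-2})\le C\kappa/g$.
- The probes cost at most $2g^6M\cdot2\kappa\cdot CM^{-2}\le C\kappa/g$.
- A round after estimation costs at most $2\eta\min\{|\theta_c|,|Z_c|\}\le2\eta|\theta_c|^{2/3}|Z_c|^{1/3}$. These rounds total at most $CT\eta\,\mathbb E[s^{1/3}]/g\le C\kappa/g$.

This proves (a).

**Part (b): drift is invisible without probes.** Take any learner, and let $\mathcal E$ be the event that it ever calls for a probe. Modify it to play decision arms from that moment on. This does not change the probability of $\mathcal E$ under any $\mathbb P_s$.

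For the modified learner, the likelihood ratio of $\mathbb P_s$ to $\mathbb P_0$ is

$$\det(I+sV)^{-1/2}\exp\big(\tfrac s2b^T(I+sV)^{-1}b\big).$$

We have $\log\det(I+sV)\le s\operatorname{tr}V$, $(I+sV)^{-1}\succeq I-sV$ and $\mathbb E_0\|b\|^2=\mathbb E_0\operatorname{tr}V$. Hence, for all $s\le1$,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le\tfrac12\mathbb E_0[b^TVb].$$

There are at most $T$ distinct arm vectors. By (5), with $\mathbb P_0$-probability at least $1-T^{-8}$ each of them satisfies $(x^Tb)^2\le C\ell(T^{-2}+x^TVx)$. Summing over the pulled arms gives

$$b^TVb\le C\ell\big(T^{-1}+\|V\|_F^2\big).$$

The exceptional event contributes at most $2/T$ to the expectation, because $b^TVb\le T^2\sum_t\xi_t^2$.

The largest context count satisfies $\mathbb E\bar N^2\le2T^2/M^2+2T\le4T^2/M^2$. So (14) and the bound for decision arms give

$$\mathbb E_0\|V\|_F^2\le8g^{24}n/M+32\ell g^{16}\,\mathrm{val}\le C\ell/g^2 .$$

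The divergence is thus at most $C\ell^2/g^2$. By Pinsker's inequality, $|\mathbb P_s(\mathcal E)-\mathbb P_0(\mathcal E)|\le0.05$ for all $s\le1$.

**Part (b): the regret.** Suppose first that $\mathbb P_0(\mathcal E)\ge0.15$. The learner then pulls a probe with probability at least $0.1$. The best mean reward is always non-negative, so its regret is at least

$$0.1\kappa-\mathbb E\max_x|(\theta-\mu)^Tx|\ge0.1\kappa-C\sqrt\ell\ge\kappa/20 .$$

Otherwise $\mathbb P_s(\mathcal E)\le0.2$ for every $s$. Fix $s\ge1/2$ and a round $t$. Let $\mathcal E_t'$ be the event that no probe is pulled up to and including round $t$. On this event the original and modified learners agree. Since $\mathbb P_s(|\theta_{c_t}|\ge\sqrt s/2)>0.61$,

$$\mathbb E_s\big[\mathbb 1(\mathcal E'_t)\max_i\theta^Tx(c_t,i)\big]\ge\eta\,\frac{\sqrt s}2(0.61-0.2)\ge0.14\,\eta .$$

We compare this with the learner's expected reward on $\mathcal E_t'$. Label arms contribute at most $C\delta\sqrt\ell\le C\eta/g$. For the modified learner, only decision arms are informative about $\theta_c$ given $s$. Its posterior mean therefore has second moment at most $T\eta^2/M\le g^{-14}$, and decision arms contribute at most $\eta g^{-7}$.

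Each round thus has expected regret at least $\eta/10$ under $\mathbb P_s$. By (13), the Bayesian regret is at least $wT\eta/10=\kappa/10$. □
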